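# The Price of Unknown Sparsity in Active Search with Region Sensing

Claude

*Autonomous unpublished manuscript*

## Abstract

Active search with region sensing locates sparse targets from noisy averages over contiguous blocks. Ghods, Banerjee and Schneider proposed handling an unknown signal by halving the block length on a fixed timetable. We determine what such a timetable costs, and how far it can be improved, for the task of locating **one** target among $n$ cells on a line.

Targets are placed independently with unknown density in $[n^{-3/4},n^{-1/4}]$ and share an unknown magnitude. They either have random signs or are positive on an unknown constant background. Suppose the magnitude is at most the noise level. Then, compared with a searcher who knows the parameters, the optimal number of measurements grows by a factor

- $\Theta((\log n)^{2/3})$ if the sensed length is halved at any constant pace;
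- $\Theta(\sqrt{\log n})$ if the sensed lengths follow any preset schedule;
- $\Theta(\log\log n)$ if the lengths may depend on the data.

The last lower bound holds for every magnitude and for arbitrary adaptive unit-norm linear measurements. Asynchronous agents that share their completed measurements attain it without a coordinator, up to an additive overhead of $O(\log n\log\log n)$ measurements per agent.

## 1 Introduction

An aerial robot looking for a radiation source or a survivor has to decide how high to fly. From high up it sees many cells faintly, and from low down it sees a few cells clearly. The region sensing model of Ma, Garnett and Schneider [2] captures this trade-off. The right altitude depends on the signal, and from far away a few strong targets look much like many weak ones.

Ghods, Banerjee and Schneider [1] study this model with several asynchronous agents and a real-valued signal that is only known to be sparse. Their algorithm SPATS is told neither the number of targets nor their strength. It starts with long blocks and halves the block length after every $g$ measurements, where $g$ is the number of agents. Their Theorem 1 supports this timetable for one target without noise, by analyzing a policy whose sensed blocks follow it exactly. In that setting there is no unknown sparsity to adapt to.

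We ask how well a timetable can replace knowledge of the signal. The regrets bounded in [1] essentially count the measurements made before the target is located. We study the same quantity, the cost of locating a first target, when there are about $k$ targets of magnitude $\mu$ in unit noise. If $k$ and $\mu\le1$ are known, the cost is of order $n/(k\mu^2)$ and point sensing attains it. Any extra factor is therefore a price of not knowing the parameters.

### 1.1 Contributions

All results concern locating one target, for the random signals described in the abstract and defined in Section 2.

- We prove that every policy pays a factor $\Omega(\log\log n)$, even with arbitrary unit-norm sensing vectors and a central planner.
- For interval sensing, we prove that preset lengths cost $\Omega(\sqrt{\log n})$ and that halving at a constant pace costs $\Omega((\log n)^{2/3})$. The positions of the intervals may be fully adaptive.
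- We give an algorithm, SEAL (Scale Estimation And Localization), whose three variants match these bounds when $\mu\le1$. The variant with data-dependent lengths also matches for larger $\mu$, as long as $n/(k\mu^2)\ge\log n$.

### 1.2 Related Work

In adaptive compressive sensing, order $n/\mu^2$ measurements are needed to recover most of the support [3]. Compressive binary search [5] attains this for one target up to a factor $\log\log n$, which [6] removed. Castro [4] showed that detection by adaptive point sensing needs order $n/(k\mu^2)$ measurements, and nearly attained this with a procedure that is told $k$. These lower bounds hold with the parameters known, so they do not measure a price of adaptation. The $\log\log n$ lower bound of [12] concerns a different model, where the noise is part of the signal and $k$ is known.

With point sensing, our task is the search for a rare good arm, whose complexity with known parameters is studied in [7]. The published procedures for an unknown fraction and gap lose a logarithmic factor [8, 9], which is at least of order $\log n$ in our regime when $\mu\le1$. Region sensing reduces this factor exponentially. We know of no earlier lower bound showing an unbounded price for this task under region sensing or general linear sensing.

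Binary search over scales goes back at least to Willard [10], who proved matching $\log\log n$ bounds for selection on a collision channel. It is also used to estimate the number of defectives in group testing [11]. There each query costs one unit and returns a bounded number of bits. Here one unit of cost, $n/(k\mu^2)$, buys arbitrarily many adaptive real-valued observations, and each can mix all scales. Counting outcomes therefore does not give our bound.

SEAL combines Willard's idea with noisy binary search and its list of visited positions [13, 14], successive halving [15, 16], and the budget allocation of [6]. Our lower bounds use Lindeberg's replacement method, which [17] applies to non-adaptive linear models. The main technical work is to carry out the replacement, and then compare the resulting Gaussian models, under adaptive sensing.

**Notation.** The letters $c,C$ denote positive absolute constants that may change from line to line. Logarithms are base 2 and $\ln$ is the natural logarithm. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ the Frobenius norm. Throughout, $n$ is a sufficiently large power of two.

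## 2 Problem Formulation: Locating a Target without Knowing the Sparsity

The signal $\beta\in\mathbb R^n$ has entries $\beta_i=b+\mu\xi_i$. The $\xi_i\in\{-1,0,1\}$ are i.i.d. with
$$\Pr(\xi_i\ne0)=\varepsilon\in[n^{-3/4},n^{-1/4}].$$
Cell $i$ is a *target* if $\xi_i\neq0$, so there are $k=\varepsilon n$ targets on average. An *instance* consists of $b\in\mathbb R$, $\mu>0$ and the law of $\xi_i$. Our upper bounds allow any background $b$ and any distribution of signs. Our lower bounds hold within each of two families:

- **Signed targets:** $b=0$ and the signs are fair. This is a sparse signal with a symmetric law, like the priors in [1].
- **Positive targets on a background:** $\xi_i\in\{0,1\}$ and $b\ge0$ is unknown.

At step $t=1,\dots,T$, a policy uses the past to choose $x_t$ with $\|x_t\|_2=1$ and observes
$$y_t=x_t^\top\beta+w_t,\qquad w_t\sim\mathcal N(0,1)\ \text{independently}.$$
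It then outputs a cell $\hat\imath$, and it *succeeds* if $\hat\imath$ is a target. Set
$$v=\operatorname{Var}(\beta_i)\in[(1-\varepsilon)\varepsilon\mu^2,\ \varepsilon\mu^2],\qquad T_0=1/v\approx n/(k\mu^2).$$

We consider three nested classes of policies.

- A *region policy* uses $x_t=\mathbf 1_{I_t}/\sqrt{L_t}$, where $I_t$ is an interval of length $L_t$.
- A *preset policy* is a region policy whose lengths $L_1,\dots,L_T$ are fixed in advance.
- A *halving policy* is a preset policy with $L_t=\max\{1,\,L_12^{-\lfloor(t-1)/h\rfloor}\}$, for a power of two $L_1$ and an integer $h\ge1$.

The timetable in [1] has $L_1=n/g$ and $h=g$. A randomized policy in a class is a mixture of deterministic policies in that class.

**Multi Agent Setting.** With $g$ agents, $T$ counts all measurements in the order in which they start. A free agent sees the completed measurements and their order of completion. Durations are independent of the signal and the noise. One randomized policy can simulate such a team, with or without a central planner, so the lower bounds hold for every $g$.

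## 3 Our Proposed Algorithm: SEAL

### 3.1 Testing a Scale

The normalized signal in a block has variance $v$ at every block length. Its typical behavior, however, changes near length $1/\varepsilon$. Longer blocks fluctuate by about $\sqrt v$, while much shorter blocks are usually empty. SEAL looks for this transition.

To cancel the background, let $\zeta_i=\xi_i-\xi_{i+n/2}$ for $i\le n/2$. Measure an interval $I$ and its translate $I+n/2$, each $s$ times. The rescaled difference of the two averages is
$$Y(I,s)=\mu\sqrt{\frac{s}{2|I|}}\sum_{i\in I}\zeta_i+\mathcal N(0,1).\tag{1}$$

Fix integers $G\le D$ and let $Q=\lceil 7\log n/(8D)\rceil$. A *test at level* $q\in\{1,\dots,Q\}$ takes $G$ disjoint, previously unused intervals in $[1,n/4]$, of lengths $2^{qD},2^{qD-1},\dots,2^{qD-G+1}$ in this order. It computes $W_q$, the average of $Y(I,s)^2-1$ over these intervals. One test at level $Q$ calibrates the others: a later test at level $q$ reports *full* if $W_q\ge W_Q/4$, and *empty* otherwise.

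### 3.2 The Three Variants

Let $G_0$ be a large absolute constant. The routine $\mathrm{Locate}(m)$, defined in Appendix B, returns a bounded number of indices. When $2^m\approx1/\varepsilon$, one of them is likely to have $\zeta_i\ne0$.

> **Algorithm 1: SEAL.** Input: $n$ and $T$. Each stage receives a third of the budget and divides it equally among its tests, runs or cells.
>
> 1. **Scale estimation.** Test level $Q$. Then produce candidate levels in one of three ways.
>    - *Adaptive* ($D=G=G_0$). Run $\lceil8\log Q\rceil$ steps of noisy binary search. Every visited level is a candidate.
>    - *Preset* ($D=\lceil\sqrt{\log n}\rceil$, $G=G_0$). Test levels $Q-1,\dots,1$. The candidate is the threshold that best fits the reports.
>    - *Halving* ($D=G=\lceil(\log n)^{2/3}\rceil$). Proceed as in the preset variant.
> 2. **Localization.** Run $\mathrm{Locate}(m)$ for every integer $0\le m\le\frac34\log n+1$ that is within $5D$ of $qD$ for some candidate $q$.
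> 3. **Verification.** Point-sense cell $1$, and cells $i$ and $i+n/2$ for each returned index $i$. Output the cell whose average is farthest from that of cell $1$.

In units of $T_0$, a test costs about $\sqrt G$ and localization costs about $D$ per candidate. The preset variant thus balances $(\log n)/D$ against $D$. A halving policy spreads each test over $G=D$ lengths, so it balances $(\log n)/\sqrt D$ against $D$.

## 4 Theoretical Bounds

The first theorem shows that these trade-offs cannot be improved, even by a policy that is told $v$. Its proof is in Appendix A.

**Theorem 1.** *Fix $v>0$ and one of the two families in Section 2. Suppose a possibly randomized policy with $T$ measurements succeeds with probability at least $1/2$ on every instance of that family with variance $v$. Then:*

*(a) $T\ge c\,T_0\log\log n$, for arbitrary unit-norm sensing vectors;*

*(b) $T\ge c\,T_0\sqrt{\log n}$, if the policy is preset;*

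*(c) $T\ge c\,T_0(\log n)^{2/3}$, if the policy is a halving policy.*

Part (a) covers rectangular regions in any dimension. The second theorem, proved in Appendix B, gives the matching upper bounds.

**Theorem 2.** *The three variants of SEAL are a region policy, a preset policy and a halving policy, respectively. Given only $n$ and $T$, each succeeds with probability at least $0.9$ on every instance that satisfies its condition:*

*(a) adaptive: $T\ge C(T_0+\log n)\log\log n$;*

*(b) preset: $\mu\le1$ and $T\ge C\,T_0\sqrt{\log n}$;*

*(c) halving: $\mu\le1$ and $T\ge C\,T_0(\log n)^{2/3}$.*

*Moreover, $g$ asynchronous agents can run the adaptive variant without a coordinator, using $O(g\log n\log\log n)$ additional measurements.*

If $v\le n^{-3/4}/2$, every instance with variance $v$ has $\mu\le1$, so all three rates are tight. Part (a) is tight whenever $T_0\ge\log n$. It remains tight for a team when $g\le T_0/\log n$.

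**Remark 1.** Parts (b) and (c) of Theorem 1 constrain the lengths that are actually sensed, as in the policy analyzed in Theorem 1 of [1]. The implemented SPATS schedules the block length of its prior and may sense other lengths. Only part (a) applies to it directly.

## 5 Conclusions

For locating a first faint target in our model, unknown parameters cost a factor $\Theta(\log\log n)$. Intervals are as effective as arbitrary linear measurements, provided that their lengths respond to the data. Fixing the lengths in advance makes the factor exponentially larger, and halving is not the best fixed schedule.

Our theorems do not address recovery of all targets. The lower bounds also exclude positive targets on a known background, where the total mass reveals $k\mu$. Extending parts (b) and (c) to rectangles is a natural next step.

## References

[1] R. Ghods, A. Banerjee, J. Schneider. Asynchronous multi agent active search. arXiv:2006.14718, 2020.

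[2] Y. Ma, R. Garnett, J. Schneider. Active search for sparse signals with region sensing. AAAI, 2017.

[3] E. Arias-Castro, E. Candès, M. Davenport. On the fundamental limits of adaptive sensing. IEEE Trans. Inf. Theory, 2013.

[4] R. Castro. Adaptive sensing performance lower bounds for sparse signal detection and support estimation. Bernoulli, 2014.

[5] M. Davenport, E. Arias-Castro. Compressive binary search. ISIT, 2012.

[6] M. Malloy, R. Nowak. Near-optimal compressive binary search. arXiv:1203.1804, 2012.

[7] M. Malloy, G. Tang, R. Nowak. Quickest search for a rare distribution. CISS, 2012.

[8] K. Jamieson, D. Haas, B. Recht. On the detection of mixture distributions with applications to the most biased coin problem. arXiv:1603.08037, 2016.

[9] R. de Heide, J. Cheshire, P. Ménard, A. Carpentier. Bandits with many optimal arms. NeurIPS, 2021.

[10] D. Willard. Log-logarithmic selection resolution protocols in a multiple access channel. SIAM J. Comput., 1986.

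[11] M. Falahatgar, A. Jafarpour, A. Orlitsky, V. Pichapati, A. T. Suresh. Estimating the number of defectives with group testing. ISIT, 2016.

[12] E. Price, D. Woodruff. Lower bounds for adaptive sparse recovery. SODA, 2013.

[13] M. Ben-Or, A. Hassidim. The Bayesian learner is optimal for noisy binary search (and pretty good for quantum as well). FOCS, 2008.

[14] L. Gretta, E. Price. Sharp noisy binary search with monotonic probabilities. arXiv:2311.00840, 2023.

[15] J. Haupt, R. Castro, R. Nowak. Distilled sensing: adaptive sampling for sparse detection and estimation. IEEE Trans. Inf. Theory, 2011.

[16] Z. Karnin, T. Koren, O. Somekh. Almost optimal exploration in multi-armed bandits. ICML, 2013.

[17] S. Korada, A. Montanari. Applications of the Lindeberg principle in communications and statistical learning. IEEE Trans. Inf. Theory, 2011.

[18] E. Carlen, P. Krée. $L^p$ estimates on iterated stochastic integrals. Ann. Probab., 1991.

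---

# Appendix

## A Proof for Theorem 1

To succeed at density $\varepsilon$, a policy must concentrate effort on about $1/\varepsilon$ cells. A single run can do so for only a few values of $\varepsilon$. We show that, until this happens, the observations can be compared with a Gaussian model that does not depend on $\varepsilon$.

### A.1 Setup

Consider the densities $\varepsilon\in[n^{-3/4},n^{-1/4}]$ that are powers of two. There are $J\ge\frac12\log n-1$ of them. For each we choose an instance with variance $v$.

- For signed targets, take $\beta=\sqrt v\,z$ with $z_i=\xi_i/\sqrt\varepsilon$.
- For positive targets, take $\beta=\sqrt v(\mathbf 1+z)$ with $z_i=(\xi_i-\varepsilon)/\sqrt{\varepsilon(1-\varepsilon)}$. The term $\sqrt v\,\mathbf 1$ is the same for all $\varepsilon$, so we subtract its contribution from the observations.

In both cases
$$y_t=u_t^\top z+w_t,\qquad u_t=\sqrt v\,x_t.$$
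The $z_i$ are i.i.d. with mean $0$, variance $1$ and $|z_i|\le\varepsilon^{-1/2}$. All non-targets have the same value $z^0$, and $(z^0)^2\le2\varepsilon$. Put $\mathcal E=\max\{1,vT\}$, so that $\sum_t\|u_t\|^2\le\mathcal E$.

Say that a deterministic policy *serves* $\varepsilon$ if it succeeds on that instance with probability at least $1/4$. Some value of the random seed has average success probability at least $1/2$ over the $J$ instances, and hence serves at least $J/3$ of them. It suffices to show that a deterministic policy serves at most
$$e^{C\mathcal E},\qquad C\mathcal E^2,\qquad C\mathcal E^{3/2}\tag{2}$$
densities in cases (a), (b) and (c), respectively. For large $n$ this forces $\mathcal E>1$, so that $\mathcal E=T/T_0$.

Fix a deterministic policy. A *design* is a bounded $T\times n$ matrix $X$ whose row $t$ is a function of $y_1,\dots,y_{t-1}$. The matrix $U$ with rows $u_t^\top$ is a design. Let $P_X$ be the law of $y$ generated step by step from $y=Xz+w$ with **Gaussian** $z\sim\mathcal N(0,I_n)$.

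For $0<\delta\le1$, define
$$A_i(t)=\sum_{s\le t}u_{si}^2,\qquad \Phi_\varepsilon(t)=\varepsilon\sum_i\min\{A_i(t)/\varepsilon,1\}^{3/2},\qquad \mathcal A_\varepsilon=\{\Phi_\varepsilon(T)>\delta\}.$$
Summing two geometric series gives $\sum_\varepsilon\varepsilon\min\{A/\varepsilon,1\}^{3/2}\le6A$ for every $A\ge0$. Hence, for every $y$,
$$\sum_\varepsilon\mathbf 1_{\mathcal A_\varepsilon}\le6\mathcal E/\delta.\tag{3}$$

Let $\tau$ be the last $t\in\{0,\dots,T\}$ with $\Phi_\varepsilon(t)\le\delta$. The event $\{t\le\tau\}$ depends only on $y_1,\dots,y_{t-1}$. To *stop* a design means to set its rows after $\tau$ to zero. Stopping does not change the probability of $\mathcal A_\varepsilon=\{\tau<T\}$.

Let $H_t=\{i:A_i(t)>\varepsilon\}$ and $H=H_\tau$. The *muted design* is
$$X_{ti}=u_{ti}\,\mathbf 1\{i\notin H_t\}\,\mathbf 1\{t\le\tau\}.$$
Put $V_i=\sum_tX_{ti}^2/\varepsilon$. Since $V_i\le\min\{A_i(\tau)/\varepsilon,1\}$, we have
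$$V_i\le1,\qquad \varepsilon\sum_iV_i^{3/2}\le\delta,\qquad \varepsilon|H|\le\delta.\tag{4}$$
Finally, let
$$d_t=z^0\,\mathbf 1\{t\le\tau\}\sum_{i\in H_t}u_{ti},\qquad \Lambda=\sup_y\sum_td_t^2.$$

We use two lemmas, proved in A.4 and A.5.

**Lemma 1.** *With $X$ the muted design, the success probability at density $\varepsilon$ is at most*
$$P_X(\mathcal A_\varepsilon)+C(\delta+\varepsilon)+\tfrac12\sqrt\Lambda.$$

**Lemma 2.** *For any two designs $X,X'$, with $K=XX^\top$ and $K'=X'X'^\top$,*
$$\mathrm{KL}(P_X\|P_{X'})\le\tfrac12\,\mathbb E\big\|(I+K')^{-1/2}(K'-K)w\big\|^2,$$
*where $w$ is the noise and the expectation is under the model with design $X$.*

We also use the Burkholder–Davis–Gundy inequality in the following form [18]. If $S=\sum_th_tw_t$ with bounded predictable $h_t$, and $V=\sum_th_t^2$, then
$$\mathbb E|S|^p\le(C\sqrt p)^p\,\mathbb EV^{p/2}\qquad(p\ge2).\tag{5}$$
This applies because $S$ is a Brownian stochastic integral with quadratic variation $V$. For $p=2$ we have $\mathbb ES^2=\mathbb EV$. In particular, $\mathbb E\|X^\top w\|^2=\mathbb E\|X\|_F^2$ for every design.

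Write $X_H$ for the columns of $X$ in $H$. Suppose two designs have squared Frobenius norm at most $\mathcal E$ and agree outside $H$. Then $K'-K=X'_HX_H'^\top-X_HX_H^\top$. If both $(I+K')^{-1/2}X_H$ and $(I+K')^{-1/2}X'_H$ always have squared norm at most $\gamma$, Lemma 2 gives
$$\mathrm{KL}(P_X\|P_{X'})\le\tfrac\gamma2\,\mathbb E\big(\|X^\top w\|+\|X'^\top w\|\big)^2\le2\gamma\mathcal E.\tag{6}$$

### A.2 Arbitrary Sensing Vectors

Take $\delta=\delta_0/\mathcal E$ for a small absolute constant $\delta_0$. By Cauchy–Schwarz and (4), $d_t^2\le2\varepsilon|H|v\le2\delta v$, so $\Lambda\le2\delta_0$. Lemma 1 then gives $P_X(\mathcal A_\varepsilon)\ge1/8$ for every served $\varepsilon$.

Let $X'$ be $U$ stopped. It agrees with $X$ outside $H$. We have $X'_HX_H'^\top\preceq K'$ and $\|X_H\|_F^2\le\varepsilon|H|\le1$, so (6) holds with $\gamma=1$. Data processing on the event $\mathcal A_\varepsilon$ yields
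$$2\mathcal E\ge\frac18\ln\frac1{P_U(\mathcal A_\varepsilon)}-\ln2.$$
Thus $P_U(\mathcal A_\varepsilon)\ge2^{-8}e^{-16\mathcal E}$. The law $P_U$ does not depend on $\varepsilon$. By (3), at most $C\mathcal E^2e^{16\mathcal E}$ densities are served. This proves (a).

### A.3 Preset and Halving Schedules

Now let the policy be preset. Take a set $\mathcal W$ of served densities, with minimum $\varepsilon_-$ and maximum $\varepsilon_+$. Call step $t$ *middle* if $1/\varepsilon_+\le L_t\le1/\varepsilon_-$. Define
$$e_{\rm tot}=v\cdot\#\{\text{middle }t\},\qquad e_{\max}=\max_\ell\ v\cdot\#\{\text{middle }t:2^\ell\le L_t<2^{\ell+1}\}.$$

**Lemma 3.** *There are absolute constants $\eta,C_1>0$ such that $e_{\max}e_{\rm tot}\le\eta$ implies $|\mathcal W|\le C_1\mathcal E$.*

The proof is in A.6. Sort the served densities and split them into $F$ consecutive groups of size $W=\lfloor C_1\mathcal E\rfloor+1$, with fewer than $W$ left over. The groups have disjoint ranges of middle lengths. By Lemma 3, each group has $e_{\max}e_{\rm tot}>\eta$.

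**Preset policies.** Since $e_{\max}\le e_{\rm tot}$, each group has $e_{\rm tot}>\sqrt\eta$. Hence $F\le\mathcal E/\sqrt\eta$, and at most $(F+1)W\le C\mathcal E^2$ densities are served. This proves (b).

**Halving policies.** Let $e_0=hv$. Length $1$ is never middle, so $e_{\max}\le e_0$. Each group therefore has $e_{\rm tot}>\eta/e_0$, which gives $F\le e_0\mathcal E/\eta$.

For a second bound, note that the policy uses at most $\mathcal E/e_0+1$ lengths, and these are consecutive powers of two. The range of each group contains a used length and at least $W$ powers of two. In every group except the first and the last, all these powers must be used. Hence $(F-2)W\le\mathcal E/e_0+1$.

Together, the two bounds show that the number of served densities is at most
$$C\big(\mathcal E+\min\{e_0\mathcal E^2,\ \mathcal E/e_0\}\big)\le C\mathcal E^{3/2}.$$
This proves (c). ∎

### A.4 Proof for Lemma 1

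**Step 1: one coordinate.** For $s\in[0,1]$, let $\mathbb P_s$ be the model $y=Xz+w$ with independent $z_i$, where each $z_i$ is standard Gaussian with probability $s$ and has its original law otherwise. Under $\mathbb P_1$, the law of $y$ is $P_X$. Let $\mathbb E_s^i$ denote expectation in the same model with $z_i$ set to $0$.

Put
$$S_i=\varepsilon^{-1/2}\sum_tX_{ti}\Big(y_t-\sum_{l\ne i}X_{tl}z_l\Big).$$
Given the other coordinates, the likelihood ratio of $y$ under $z_i=\chi/\sqrt\varepsilon$ against $z_i=0$ is
$$\exp(\chi S_i-\chi^2V_i/2).$$

Under either law of $z_i$, the variable $\chi$ has mean $0$ and variance $\varepsilon$. By Jensen's inequality, the average of the likelihood ratio over $\chi$ is at least $e^{-\varepsilon/2}\ge1/2$. Hence
$$\mathbb E_s^if(y)\le2\,\mathbb E_sf(y)\qquad\text{for every }f\ge0.\tag{7}$$

Let $\rho_i=(|S_i|+\sqrt{V_i})^3e^{|S_i|}$. Splitting on whether $|S_i|\le\sqrt{V_i}$ gives $\rho_i\le8|S_i|^3e^{|S_i|}+8eV_i^{3/2}$. When $z_i=0$, inequality (5) applies to $(S_i,V_i)$. Since $V_i\le1$,
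$$\mathbb E_s^i|S_i|^3e^{|S_i|}\le\sum_{q\ge0}\frac{(C\sqrt{q+3})^{q+3}}{q!}\,\mathbb E_s^iV_i^{3/2}\le C\,\mathbb E_s^iV_i^{3/2}.$$
Together with (7) and (4), this yields
$$\varepsilon\sum_i\mathbb E_s^i\rho_i\le C\delta.\tag{8}$$

**Step 2: muting rarely affects a target.** Let $\mathcal B$ be the event that $H\cup\{\hat\imath\}$ contains a target. Under the original law $|\chi|\le1$, so the likelihood ratio is at most $e^{|S_i|}\le e+\rho_i$. Using (7), (4) and (8),
$$\mathbb P_0(\mathcal B)\le\varepsilon\sum_i\mathbb E_0^i\big[e\,\mathbf 1\{i\in H\cup\{\hat\imath\}\}+\rho_i\big]\le C(\delta+\varepsilon).$$

Couple the true model with the model $y=Xz+d+w$, using the same $z$ and $w$. If neither $\mathcal A_\varepsilon$ nor $\mathcal B$ occurs in the latter, induction on $t$ shows that the two runs coincide. In that case the policy fails.

Removing the drift $d$ changes the joint law of $(z,y)$ by at most $\Lambda/2$ in KL divergence. By Pinsker's inequality, the change in total variation is at most $\frac12\sqrt\Lambda$. The success probability is therefore at most
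$$\mathbb P_0(\mathcal A_\varepsilon)+C(\delta+\varepsilon)+\tfrac12\sqrt\Lambda.$$

**Step 3: Gaussian replacement.** Let $Z_i$ and $Z_i^{\rm G}$ be the averages of the likelihood ratio under the original law and the Gaussian law. We drop the index $i$.

Apply $e^a\le1+a+a^2/2+|a|^3e^{\max(a,0)}/6$ to $a=\chi S-\chi^2V/2$. Using $|a|\le|\chi|(|S|+V/2)$, $a\le|S|$ and $|\chi|\le1$, we get
$$Z\le1+\tfrac\varepsilon2(S^2-V)+\tfrac23\varepsilon\rho.$$
Gaussian integration gives
$$Z^{\rm G}=(1+\varepsilon V)^{-1/2}\exp\frac{\varepsilon S^2}{2(1+\varepsilon V)}\ge1+\tfrac\varepsilon2(S^2-V)-\tfrac12\varepsilon^2S^2V.$$
Since $S^2V\le\rho/3$, it follows that $Z-Z^{\rm G}\le\varepsilon\rho$. Differentiating the product prior and using (8),
$$-\frac{d}{ds}\mathbb P_s(\mathcal A_\varepsilon)=\sum_i\mathbb E_s^i\big[\mathbf 1_{\mathcal A_\varepsilon}(Z_i-Z_i^{\rm G})\big]\le C\delta.$$
Integrating over $s$ gives $\mathbb P_0(\mathcal A_\varepsilon)\le P_X(\mathcal A_\varepsilon)+C\delta$. ∎

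### A.5 Proof for Lemma 2

Write $M=(I+K)^{-1}$, $M'=(I+K')^{-1}$, $\Delta=K'-K$ and $r=My$. All of these are functions of $y$.

The joint density of $(z,y)$ is
$$(2\pi)^{-(n+T)/2}\exp\big(-\tfrac12\|z\|^2-\tfrac12\|y-X(y)z\|^2\big).$$
For fixed $y$, this is the same expression as for a non-adaptive design. So $y$ has density $(2\pi)^{-T/2}(\det M)^{1/2}e^{-y^\top My/2}$. Given $y$, the noise $w$ has mean $r$ and covariance $I-M$.

We use the identity $M'-M=-M\Delta M+M\Delta M'\Delta M$. By concavity, we also have $\ln\det(I+K')-\ln\det(I+K)\le\operatorname{tr}(M\Delta)$. These give
$$2\ln\frac{dP_X}{dP_{X'}}\le-r^\top\Delta r+\operatorname{tr}(M\Delta)+\|M'^{1/2}\Delta r\|^2.$$

The rows of both designs are predictable, so
$$\mathbb E\,w^\top\Delta w=\mathbb E\|X'^\top w\|^2-\mathbb E\|X^\top w\|^2=\mathbb E\operatorname{tr}\Delta.$$
On the other hand,
$$\mathbb E[w^\top\Delta w\mid y]=r^\top\Delta r+\operatorname{tr}\Delta-\operatorname{tr}(M\Delta).$$
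Hence $\mathbb E[-r^\top\Delta r+\operatorname{tr}(M\Delta)]=0$. Conditional Jensen's inequality with $r=\mathbb E[w\mid y]$ bounds the remaining term. ∎

### A.6 Proof for Lemma 3

Take $\delta=\delta_0$ and $\Gamma=(\mathcal E/\eta)^4$, for small absolute constants $\delta_0$ and $\eta$. Discard the members of $\mathcal W$ outside $[\Gamma^2\varepsilon_-,\ \varepsilon_+/\Gamma^2]$. At most $4\log\Gamma+2=O(\mathcal E)$ are discarded. Fix a remaining $\varepsilon$.

Split the steps into four deterministic classes:

- *short*, if $L_t<1/\varepsilon_+$;
- *long*, if $L_t>1/\varepsilon_-$;
- *inner*, if $\Gamma/\varepsilon_+\le L_t\le1/(\Gamma\varepsilon_-)$;
- *marginal*, if $t$ is middle but not inner.

For $L_s\le L_t$ we have $0\le u_s^\top u_t\le v\sqrt{L_s/L_t}$. Summing over dyadic ranges of lengths, every row sum of the Gram matrix of the middle rows of $U$ is at most $9e_{\max}$. Therefore
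$$\|U_{\rm middle}\|^2\le9e_{\max}\le9\sqrt\eta.\tag{9}$$
The same bound holds after any entries are set to zero, because all entries are nonnegative.

**Step 1: the drift is small.** By (9) and (4), the middle steps contribute at most $2\varepsilon\cdot9\sqrt\eta\,|H|\le18\sqrt\eta$ to $\sum_td_t^2$. For a short or long step,
$$d_t^2\le2\varepsilon v\min\{L_t,\ |H|^2/L_t\}\le2v/\Gamma^2.$$
Hence $\Lambda\le C\sqrt\eta$.

**Step 2: the inner rows can be removed.** Let $X^\circ$ be $X$ with its inner rows set to zero. For a class $a$, let $X_a$ keep only the rows of that class. Then $XX^\top-X^\circ X^{\circ\top}$ is the sum of the seven products $X_aX_b^\top$ in which at least one class is inner. We bound $\mathbb E\|X_aN\|^2$, where $N=X_b^\top w$.

*Case 1: both classes are middle.* By (9), $\mathbb E\|X_aN\|^2\le9e_{\max}e_{\rm tot}\le9\eta$.

In the other cases there is a $\lambda\ge1$ such that one class has lengths at most $\lambda$ and the other has lengths at least $\Gamma\lambda$.

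*Case 2: $a$ is the shorter class.* Each column of $X_b$ has squared norm at most $\mathcal E/(\Gamma\lambda)$, and these squared norms sum to at most $\mathcal E$. By (5), $\mathbb E\sum_iN_i^4\le C\mathcal E^2/(\Gamma\lambda)$. For a step $t$ in class $a$,
$$(X_aN)_t^2\le v\sum_{i\in I_t}N_i^2\le v\Big(\lambda\sum_iN_i^4\Big)^{1/2}.$$
Summing over $t$ gives $\mathbb E\|X_aN\|^2\le C\mathcal E^2/\sqrt\Gamma$.

*Case 3: $a$ is the longer class.* For $t\le\tau$ in class $a$,
$$(X_aN)_t=u_t^\top N-\sum_{i\in H_t}u_{ti}N_i,\tag{10}$$
and the other entries vanish.

For the first term, cut the line into consecutive pieces $\Pi$ of length $B=\lceil\lambda\sqrt\Gamma\rceil$. The interval $I_t$ consists of at most $L_t/B$ full pieces and fewer than $2B$ other cells. Wherever it is placed,
$$(x_t^\top N)^2\le\frac2B\sum_\Pi\Big(\sum_{i\in\Pi}N_i\Big)^2+\frac{4B}{\Gamma\lambda}\|N\|^2.$$
Rows of $X_b$ have at most $\lambda$ nonzero entries, so $\mathbb E\sum_\Pi(\sum_{i\in\Pi}N_i)^2\le\lambda\mathcal E$. Also $\mathbb E\|N\|^2\le\mathcal E$. The first terms of (10) therefore have expected sum of squares at most $10\mathcal E^2/\sqrt\Gamma$.

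Now consider the second terms of (10). If $a$ is the long class, their sum of squares is at most $\mathcal E|H|\varepsilon_-\|N\|^2$, whose mean is at most $\mathcal E^2/\Gamma^2$. If $a$ is the inner class, their sum of squares is at most $9\sqrt\eta\sum_{i\in H}N_i^2$ by (9). By (5) and (4),
$$\mathbb E\sum_{i\in H}N_i^2\le\Big(\frac1\varepsilon\,\mathbb E\sum_iN_i^4\Big)^{1/2}\le C\Big(\varepsilon\,\mathbb E\sum_iV_i^2\Big)^{1/2}\le C.$$

Since $\mathcal E^2/\sqrt\Gamma=\eta^2$, each of the seven products contributes at most $C\sqrt\eta$. Lemma 2 gives
$$\mathrm{KL}(P_X\|P_{X^\circ})\le C\sqrt\eta.$$

**Step 3: a common reference model.** Let $\theta=\varepsilon_+/\Gamma^2\ge\varepsilon$, and define a design that does not depend on $\varepsilon$:
$$R_{ti}=u_{ti}\,\mathbf 1\{A_i(t)\le\theta\}\,\mathbf 1\{t\text{ is not inner}\}.$$
Let $X'$ be $R$ stopped. Then $X'$ agrees with $X^\circ$ outside $H$, and $0\le X^\circ\le X'$ entrywise.

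We bound $\|X'_H\|$ in two parts. The rows with $L_t<\Gamma/\varepsilon_+$ satisfy, for every vector $f$,
$$\sum_t\Big(\sum_iX'_{ti}f_i\Big)^2\le\frac\Gamma{\varepsilon_+}\sum_if_i^2\sum_tX_{ti}'^2\le\frac{\Gamma\theta}{\varepsilon_+}\|f\|^2=\frac{\|f\|^2}\Gamma.$$
The rows with $L_t>1/(\Gamma\varepsilon_-)$, restricted to $H$, have squared Frobenius norm at most $\mathcal E|H|\Gamma\varepsilon_-\le\mathcal E/\Gamma$.

Thus $\|X_H^\circ\|^2\le\|X'_H\|^2\le2\mathcal E/\Gamma$. By (6),
$$\mathrm{KL}(P_{X^\circ}\|P_{X'})\le4\mathcal E^2/\Gamma\le4\eta^4.$$

**Step 4: counting.** Lemma 1, Steps 1–3 and Pinsker's inequality give
$$\tfrac14\le P_R(\mathcal A_\varepsilon)+C(\delta_0+\varepsilon+\eta^{1/4}),$$
where $C$ does not depend on $\delta_0$ or $\eta$. Choose these constants small enough that $P_R(\mathcal A_\varepsilon)\ge1/8$ for every remaining $\varepsilon$. By (3), at most $48\mathcal E/\delta_0$ densities remain. ∎

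## B Proof for Theorem 2

The $\zeta_i$ are i.i.d. and symmetric, with
$$\mu^2\mathbb E\zeta_i^2=2v,\qquad\varepsilon\le\Pr(\zeta_i\ne0)\le2\varepsilon,\qquad\mathbb E\zeta_i^4\le4\,\mathbb E\zeta_i^2.$$
Let $j=\log(1/\varepsilon)$ and $q^*=\lceil j/D\rceil$. For large $n$ we have $2<q^*<Q$. The tests use $n^{7/8+o(1)}$ cells in total, so unused intervals are always available.

### B.1 Accuracy of a Test

Put $a=sv$. If $q>q^*$, every interval in the test has length at least $1/\varepsilon$. The signal term in (1) then has variance $a$, and its fourth moment is at most
$$a^2\Big(3+\frac{4}{|I|\,\mathbb E\zeta_i^2}\Big)\le7a^2.$$
So $\mathbb EW_q=a$ and $\operatorname{Var}W_q\le7(1+a)^2/G$. By Chebyshev's inequality,
$$\Pr(|W_q-a|>a/2)\le\frac{56}G+\frac{56}{Ga^2}.$$

If $q<q^*-1$, the intervals have total length at most $2^{1+j-D}$. They contain a nonzero $\zeta_i$ with probability at most $4\cdot2^{-D}$. Otherwise $W_q$ has mean $0$ and variance $2/G$. Hence
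$$\Pr(W_q\ge a/8)\le4\cdot2^{-D}+\frac{128}{Ga^2}.$$

Both probabilities are at most $0.01$ when $D\ge G\ge G_0$ and $s\ge CT_0/\sqrt G$. A budget of $C(\sqrt G\,T_0+G)$ per test is therefore enough.

Condition on $W_Q\in[a/2,3a/2]$, which has probability at least $0.99$. The threshold $W_Q/4$ then lies in $[a/8,3a/8]$. Call a report an *error* if it is empty at a level $q>q^*$, or full at a level $q<q^*-1$. Given all earlier tests, each test errs with probability at most $0.01$.

### B.2 Scale Estimation

**Adaptive variant.** Give each level $1,\dots,Q-1$ weight $1$. Repeat the following $N=\lceil8\log Q\rceil$ times, or until all weights vanish. Test a weighted median $q$ and set its weight to $0$. If the report is full, halve all weights above $q$. Otherwise halve all weights below $q$.

Each step multiplies the total weight by at most $3/4$. By Markov's inequality, there are at most $N/4$ errors with probability at least $0.96$. On that event, suppose neither $q^*-1$ nor $q^*$ is visited. The weight of $q^*$ is then halved only by errors, so
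$$2^{-N/4}\le Q(3/4)^N.$$
This is false for $N\ge8\log Q$. So some candidate $q$ satisfies $|qD-j|\le D$.

**Preset and halving variants.** Choose $\hat q\in\{0,\dots,Q-1\}$ to minimize the number of reports that disagree with the rule "full exactly when $q>\hat q$".

If $\hat q=q^*+r$ with $r\ge1$, comparison with the threshold $q^*$ shows that at least half of the $r$ intervening tests erred. This has probability at most $2^r(0.01)^{r/2}=5^{-r}$. The same bound holds for $\hat q=q^*-2-r$. Summing over $r\ge3$, we get $|\hat qD-j|\le5D$ with probability at least $0.98$.

In every variant, these events ensure that $\mathrm{Locate}(\lceil j\rceil)$ is run.

### B.3 Localization

The routine works on indices in $(n/4,n/2]$, which the tests do not use. A run whose budget is too small to execute is skipped. We analyze $m=\lceil j\rceil$, for which $1\le2^m\varepsilon\le2$.

**With points (preset and halving variants).** Start with $M=2^{m+4}$ indices. With probability at least $1-e^{-16}$, one of them has $\zeta_i\ne0$. In round $r=1,\dots,\log M$, compute $Y(\{i\},s'r)$ for each surviving index and keep the half with the largest absolute values. This uses at most $8Ms'$ measurements. The integer $s'$ is the largest that the budget allows.

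Suppose a nonzero index is present at the start of round $r$. Consider the threshold $\frac\mu2\sqrt{s'r/2}$, and let $p_r=2e^{-\mu^2s'r/16}$. All nonzero indices can be eliminated only in two ways:

- That index falls below the threshold in absolute value, which has probability at most $p_r$.
- At least half of the current indices are zero and reach the threshold, which has probability at most $2p_r$ by Markov's inequality.

For $s'\ge C/\mu^2$ we have $\sum_r3p_r\le0.01$. Since $\mu\le1$, a budget of $CT_0$ is enough.

**With intervals (adaptive variant).** Take $100$ disjoint intervals of length $2^m$. Each contains exactly one nonzero $\zeta_i$ with probability at least $1/20$. So at least one does with probability at least $0.99$.

Bisect each interval down to a single index. In round $r$, compute $Y(I,\lceil s'r2^{-r}\rceil)$ for both halves $I$ and keep the half with the larger absolute value. This uses at most $8s'+4m$ measurements per interval, and again $s'$ is as large as the budget allows.

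In an interval with exactly one nonzero entry, the correct half has squared signal at least $\mu^2s'r/2^{m+1}\ge vs'r/4$. The other half has no signal. The probability of ever choosing wrongly is at most $\sum_r4e^{-vs'r/32}$, which is at most $0.01$ for $s'\ge CT_0$. A budget of $C(T_0+\log n)$ is enough.

### B.4 Verification and Total Cost

If a returned index has $\zeta_i\ne0$, then $i$ or $i+n/2$ is a target. Cell $1$ is a non-target with probability $1-\varepsilon$.

There are $O(\log n)$ cells to verify. Each receives $s''\ge1$ measurements, with
$$\mu^2s''\ge\frac{c\,\mu^2T_0}{\log n}\ge\frac{c\,n^{1/4}}{\log n}.$$
With probability $1-o(1)$, every average differs from its mean by less than $\mu/4$, and then the output is a target. The total failure probability is at most $0.01+0.04+0.02+o(1)<0.1$.

The adaptive variant makes $O(\log\log n)$ tests and runs of Locate, each needing $O(T_0+\log n)$ measurements. This proves (a).

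The other variants make $O((\log n)/D)$ tests and $O(D)$ runs. Since $\mu\le1$ implies $T_0\ge n^{1/4}\ge G$, they need
$$O\Big(T_0\Big(\frac{\sqrt G\,\log n}{D}+D\Big)\Big)$$
measurements. The chosen values of $D$ and $G$ give (b) and (c).

In both variants the test lengths are fixed in advance, and every later measurement has length $1$, including any padding up to $T$. When $G=D$, the lengths $2^{QD},2^{QD-1},\dots,2$ are each used for exactly $2s$ consecutive steps. This is a halving policy with $h=2s$.

### B.5 Multi Agent

The adaptive variant is a deterministic sequence of $O(\log n\log\log n)$ requests of the form "measure this interval this many times". Tag each measurement with the number of its request.

A free agent replays the algorithm on the completed measurements, using the earliest results of each request. It then works on the first request that is still incomplete. When that request is completed, at most $g-1$ other measurements for it are in progress, and their results are discarded.

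Durations are independent of the signal and the noise, so the retained observations have the same law as in the sequential run. The overhead is at most $g-1$ measurements per request. ∎
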